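\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bP}{\mathbf{P}}

\theoremstyle{plain}
\newtheorem{main}{Theorem}
\renewcommand{\themain}{\Alph{main}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem*{sketch}{Sketch of the proof}
\newtheorem*{Not}{Notations}

\title{Demographic Prisoner's Dilemma:\\ rare zones of cooperation in a large world}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Demographic Prisoner's Dilemma, cooperators and defectors walk on a two-dimensional grid, accumulate payoffs, reproduce when rich and die when ruined. We study Gibaud's version of Epstein's model, started from a Poisson population. We assume that the wealth of a newborn is at most what a cooperator loses against a defector. Payoffs, rates and initial densities are otherwise arbitrary.

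On $\Z^2$ without a population cap, we prove that the density grows at the maximal exponential rate and that the proportion of cooperators tends to one in time average. On a torus with a cap of $\kappa$ times its area, two statements hold with probability tending to one as the torus grows. For all $\kappa$ outside a set of logarithmic density zero, almost everybody is a cooperator when the cap is first reached. If the dead free their places, then for every $\kappa$ above the initial density there are arbitrarily late times up to which the torus has almost always been full and the frequency of cooperative moves is, up to a small error, at least an explicit function of the payoffs. In the Mean Field model with the same parameters, the whole population dies out if cooperators are initially rare.
\end{abstract}

\tableofcontents

\section{Introduction}

Evolutionary games were first studied in populations where anybody can meet anybody \cite{MSP}. In such a population the prisoner's dilemma favours defectors. The simulations of \cite{NM} showed that a spatial structure can change this outcome. Epstein \cite{Ep} then proposed the Demographic Prisoner's Dilemma, in which individuals move and the payoffs decide births and deaths. He observed zones of cooperation which kept the population alive, and he asked for a mathematical assessment of how general this is. Gibaud \cite{G17} formulated the model as a Markov process, and we use his dynamics.

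\begin{Not}
$\N$ is the set of non negative integers, $|x|$ is the supremum norm on $\Z^2$, and $Q_r=\{x\in\Z^2:|x|\le r\}$.
\end{Not}

The rules are the following.
\begin{enumerate}
\item Individuals perform independent simple random walks of rate $d>0$ on $\Z^2$ or on the torus $(\Z/m\Z)^2$. Each is a cooperator or a defector for life.
\item Two individuals on the same site play at rate $v>0$. Two cooperators gain $\bR$ each. When the types differ, the defector gains $\bT$ and the cooperator loses $\bS$. When two defectors play, one of them, chosen by a fair coin, loses $2\bP$. Here $\bT>\bR>0$ and $\bS>\bP>0$.
\item Payoffs are added to wealth. An individual dies when its wealth is no longer positive.
\item Each individual attempts to give birth at rate $b>0$. The attempt is granted if its wealth exceeds $w_c$, and refused otherwise. The child has the type and the position of its parent, and takes a wealth $w_0\in(0,w_c)$ from it.
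\item On the torus there is a cap $K$, and births are suspended while the torus is \emph{full}. Two conventions appear in \cite{G17}: full means that $K$ individuals are alive, or that $K$ individuals have ever existed. On $\Z^2$ there is no cap.
\item Initially the numbers of cooperators and defectors on the sites are independent Poisson variables of means $\beta_0>0$ and $\rho_0>0$. Everybody starts with wealth $q_0>0$.
\end{enumerate}

On a fixed torus, \cite{G17} shows that cooperators die out if $\bS>\mu\bR$, and that both types survive with positive probability if $\bR$ and $\bT$ are large enough. The constants depend on $m$ and $K$, so these results do not describe a large world with given payoffs. The Mean Field limit without births is derived in \cite{G16}, and a reaction-diffusion approximation is studied in \cite{DS}. For a related model, Durrett and Levin \cite{DL} saw in simulations that a particle system can persist when its differential equation predicts extinction. In other lattice models, cooperators are proved to win when the benefit of cooperation is large enough compared with its cost \cite{CDP,EL,CP,La}.

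We show that in the Demographic Prisoner's Dilemma space helps cooperators with no such condition. Our only assumption is that one defection kills a newborn cooperator:
\begin{equation}\label{H}
w_0\le \bS. \tag{H}
\end{equation}
Thus $\bR$ and $\beta_0$ may be arbitrarily small, and $\bS$, $\bT$, $d$ and $\rho_0$ arbitrarily large. In the simulated phase diagram of \cite{G17}, where $w_0=3$ and $\bS$ ranges up to $100$, (H) excludes only $\bS<3$.

On $\Z^2$, let $\beta_t$ and $\rho_t$ be the expected numbers of living cooperators and defectors per site, and let $n_t=\beta_t+\rho_t$. By the ergodic theorem they are also the almost sure spatial densities at time $t$. Clearly $n_t\le n_0e^{bt}$.

\begin{main}\label{A}
Assume (H). On $\Z^2$ without a cap,
\[
\lim_{t\to\infty}\frac{\log n_t}{t}=b
\qquad\text{and}\qquad
\lim_{t\to\infty}\frac1t\int_0^t\frac{\beta_s}{\beta_s+\rho_s}\,ds=1 .
\]
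\end{main}

The next two theorems concern the torus with $K=\lfloor\kappa m^2\rfloor$. A set $\mathcal K$ has logarithmic density one if $\frac1{\log x}\int_1^x\one_{\mathcal K}(\kappa)\frac{d\kappa}\kappa\to1$ as $x\to\infty$.

\begin{main}\label{B}
Assume (H), take either convention for the cap, and let $\varepsilon>0$. For all $\kappa$ in a set of logarithmic density one, with probability tending to one as $m\to\infty$, the torus becomes full and at that moment contains at least $(1-\varepsilon)K$ living cooperators.
\end{main}

Each game consists of two moves, one by each player. A move is \emph{cooperative} if it is made by a cooperator.

\begin{main}\label{C}
Assume (H), suppose that the cap counts living individuals, and let $\kappa>n_0$. There is $c>0$ with the following property. For all $\varepsilon>0$ and $t_0>0$ there is $t_1$ such that, with probability tending to one as $m\to\infty$, some $t\in[t_0,t_1]$ satisfies:
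\begin{enumerate}
\item[(i)] the torus is full during a proportion at least $1-\varepsilon$ of $[0,t]$;
\item[(ii)] at least $cKt$ games are played during $[0,t]$;
\item[(iii)] the proportion of cooperative moves in these games is at least
\[
\frac{\bP(\bR+\bS)}{\bP(\bR+\bS)+\bR(\bT+\bP)}-\varepsilon .
\]
\end{enumerate}
\end{main}

The fraction in (iii) does not depend on the initial densities. It tends to one as $\bS\to\infty$, which is the regime of extinction on a fixed torus. All three theorems are effects of space. In the Mean Field model with the same parameters and $\beta_0/\rho_0$ small, the proportion of cooperators tends to zero and the population dies out (Proposition \ref{MF}).

The theorems have limits. Theorem \ref{A} concerns spatial averages, which may be carried by rare and very large colonies, and we do not remove the time average. Theorem \ref{C} counts moves, not individuals. We do not prove that cooperators live forever on a given torus, and we give no rate of convergence. The case $w_0>\bS$ remains open.

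Several ideas come from elsewhere. That rare favourable places can defeat a mean field prediction of extinction is the theme of \cite{SLBS,KS}, where particles branch in an autonomous field of catalysts. In \cite{MCF}, fluctuations amplified by growth produce a transient increase of cooperation. Paying for a large clearing in a Poisson field is the classical lower bound in trapping problems \cite{DV}. Here, however, the traps are defectors, which move and multiply by feeding on cooperators, and we have no monotonicity. The new step is to bound the future harm of defectors by the harm that they have already done (Lemma \ref{apriori}).

Section 2 constructs the spatial model and states the growth theorem behind Theorems \ref{A}, \ref{B} and \ref{C}, with a sketch of its proof. Section 3 presents the Mean Field model. Sections 4 and 5 contain the proofs.

\section{Spatial Model}

\subsection{Model}

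A cap acts by switching all birth clocks on and off together, so we let the birth rate depend on time. A \emph{schedule} is a nondecreasing $b$-Lipschitz function $B$ on $[0,\infty)$ with $B(0)=0$. Under $B$, each individual attempts to give birth at rate $B'(t)$. The set of schedules is compact for locally uniform convergence.

Each initial individual is the root of a tree of \emph{labels}, and has \emph{level} $0$. We use the following independent marks.
\begin{itemize}
\item A label of level $a$ carries a Poisson process of rate one on $(a,\infty)$, its birth clock. The points are the levels of its children.
\item Each label carries a random walk of rate $d$ indexed by $[0,\infty)$.
\item Each pair of labels carries a game clock of rate $v$, with a fair coin at each ring.
\end{itemize}
A label of level $a$ appears at the position of its parent when $B$ first reaches $a$, and then follows the increments of its walk. Borrowing a name from \cite{G17}, we call the labels which have appeared \emph{ghosts}. They form a branching random walk without interaction. The living individuals are those ghosts which were really born and have not died, according to the rules above. Simultaneous events are ordered by any fixed rule.

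The model on $\Z^2$ corresponds to $B(t)=bt$. The capped model is the same construction on the torus, with the adapted schedule
\[
B_m(t)=b\,\mathrm{Leb}\{s\le t:\text{the torus is not full at time }s\}.
\]

Let $N^C_t(x)$ and $N^D_t(x)$ be the numbers of living cooperators and defectors at $x$, and $N_t(x)$ their sum. Given $M\in\N$, an initial condition on $\Z^2$ is \emph{$M$-admissible} if each site is assigned, deterministically, one of three contents: its Poisson population, nobody, or exactly $M$ cooperators of wealth $q_0$. We put $\lambda=M+n_0$.

\begin{lemma}\label{local}
Fix $t$ and $M$. Almost surely the system on $\Z^2$ is well defined on $[0,t]$ for all schedules and all $M$-admissible initial conditions. There are finite, identically distributed random variables $(r_x)_{x\in\Z^2}$ such that, under any schedule, two such conditions which agree on $x+Q_{r_x}$ give the same history at $x$ during $[0,t]$.
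\end{lemma}

\begin{lemma}\label{LLN}
Start from the Poisson population. Let $V^m(B,t)$ be the number of living cooperators, of living defectors, or of past births, at time $t$ on the torus under the schedule $B$. Let $V(B,t)$ be the corresponding expected number per site on $\Z^2$. Then $V$ is continuous, and for every $t_1$,
\[
\sup_B\,\sup_{t\le t_1}\big|m^{-2}V^m(B,t)-V(B,t)\big|\longrightarrow0
\]
in probability as $m\to\infty$.
\end{lemma}

Since the convergence is uniform, it applies to the random schedule $B_m$.

\subsection{Growth at the maximal rate}

Let $n^B_t=\E N_t(0)$ on $\Z^2$, under the schedule $B$ and from the Poisson population.

\begin{thm}\label{growth}
Assume (H) and $\liminf_{t\to\infty}B(t)/t>0$. Then $\log n^B_t=B(t)-o(t)$.
\end{thm}

\begin{sketch}
Divide all densities by $e^{B(t)}$. A \emph{zone} is a square of cooperators of radius $L$, surrounded by an empty moat of comparable width. Its probability is at least $e^{-CL^2}$. It is therefore enough to show that a zone grows freely until time $AL^2$, with $A$ arbitrarily large. The moat alone protects it only until a time of order $L^2/\log L$.
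\begin{enumerate}
\item The rate at which cooperators die or miss births is at most proportional to the density of defectors. So the zone tolerates a density $\varepsilon L^{-2}$ of defectors.
\item Conversely, by (H), defectors always cause losses at a rate proportional to their density. Losses cannot exceed the mass which was available. So at time $t$ the density of defectors is at most $C/t$ times an earlier total density.
\item If the theorem were false, the normalized density outside the moat would fall below any $\eta>0$ at a time independent of $L$. By step 2, the defectors which cross the moat would then have density at most $\varepsilon L^{-2}$, and step 1 applies.
\end{enumerate}
Dimension two matters here: the cost of a zone and the diffusive time are both of order $L^2$.
\end{sketch}

\section{Mean Field model}

In the Mean Field model every individual meets each type at a rate proportional to its density. The wealths of living cooperators and defectors are described by measures $\mu^C_t$ and $\mu^D_t$ on $(0,\infty)$, with masses $\bar\beta_t$ and $\bar\rho_t$. They start from $\beta_0\delta_{q_0}$ and $\rho_0\delta_{q_0}$. For bounded $\varphi$ vanishing on $(-\infty,0]$, put
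\[
\nabla_a\varphi(y)=\varphi(y+a)-\varphi(y),\qquad
\mathcal G\varphi(y)=\one_{y>w_c}\big(\varphi(y-w_0)+\varphi(w_0)-\varphi(y)\big).
\]
The equations are
\begin{align*}
\partial_t\langle\mu^C_t,\varphi\rangle
&=\big\langle\mu^C_t,\ v\bar\beta_t\nabla_{\bR}\varphi+v\bar\rho_t\nabla_{-\bS}\varphi+B'(t)\mathcal G\varphi\big\rangle,\\
\partial_t\langle\mu^D_t,\varphi\rangle
&=\big\langle\mu^D_t,\ v\bar\beta_t\nabla_{\bT}\varphi+\tfrac v2\bar\rho_t\nabla_{-2\bP}\varphi+B'(t)\mathcal G\varphi\big\rangle .
\end{align*}
For $B\equiv0$ this is the non linear model of \cite{G16,G17}. Allowing any schedule covers births with or without a cap.

\begin{prop}\label{MF}
There is $p_*>0$, depending only on the payoffs, $w_0$, $w_c$ and $q_0$, such that if $\beta_0<p_*\rho_0$ then, for every schedule, every solution satisfies
\[
\bar\beta_t/\bar\rho_t\to0,\qquad \bar\beta_t+\bar\rho_t\to0,\qquad
\int_0^\infty(\bar\beta_t+\bar\rho_t)^2\,dt<\infty .
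\]
\end{prop}

The last statement says that only finitely many games per site are ever played.

\section{Proofs on the Spatial Model}

The constants $c,C>0$ may change from line to line. They may depend on the parameters of the model, and in Section \ref{zones} on the schedule, but never on $M$, $L$ or $m$. Constants which also depend on $M$ are written $C_M$.

Let $H_t$ be the semigroup of a random walk $(X_t)$ of rate $d$ started at $0$, and $h_t$ its kernel. We use the standard bounds
\begin{equation}\label{heat}
h_t\le \frac Ct,\qquad h_t\le e^{ds}h_{t+s},\qquad
\PP\Big(\sup_{s\le t}|X_s|\ge\ell\Big)\le4e^{-c\ell^2/(t+\ell)} .
\end{equation}
The \emph{line} of a ghost is the path obtained by following it back to its appearance, then following its parent, and so on. Consider one ghost at time $s$. The expected number of its descendants at time $t$, itself included, whose line belongs to a given set of paths is $e^{B(t)-B(s)}$ times the probability of that set for the walk.

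\subsection{Locality and law of large numbers}

\begin{proof}[Proof of Lemma \ref{local}]
We use short time percolation, in the manner of Harris \cite{Ha}. Take as roots the Poisson population together with $M$ more cooperators on each site. All admissible conditions are subsets of these roots. The number of roots on a site has $j$-th factorial moment at most $\lambda^j$.

The \emph{family} of a root consists of the labels of its tree with level at most $bt$; its size is geometric. Let $\ell$ be one plus the number of jumps made in $[0,t]$ by all the walks of the family. This variable has all moments. Under any schedule the family stays until time $t$ in its \emph{box}, the translate of $Q_\ell$ centred at the root. The total size $Y_x$ of the families whose box contains $x$ has a finite second moment.

Given an interval $I\subset[0,t]$, call a root active if a walk of its family jumps during $I$. Count the sequences of $j$ distinct active roots such that the first box contains $x$ and consecutive boxes meet. Since $2(\ell+\ell')+1\le5\ell\ell'$, their expected number is at most
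\[
\big(25\lambda\,\E[\ell^4;\text{active}]\big)^j .
\]
This is summable when $I$ is short enough. Linking the sites of each active box then partitions $\Z^2$ into finite classes. No ghost changes class during $I$, so each class evolves as a finite autonomous system.

Cut $[0,t]$ into finitely many such intervals and go backwards from $x$. The history of $x$ is determined by the families whose boxes meet a certain finite set of sites. Let $r_x$ be the largest distance from $x$ to one of their roots.
\end{proof}

\begin{proof}[Proof of Lemma \ref{LLN}]
Use the previous construction with horizon $t_1+1$. Let $V_x(B,t)\le Y_x$ be the quantity under study at the site $x$, and fix $(B,t)$. Only finitely many labels influence $V_x$. Almost surely none of their positive levels equals $B(t)$ or a value taken by $B$ on a whole interval, and the times of their appearances, jumps and rings are distinct and different from $t$. A small change of $(B,t)$ does not alter the order of the events up to $t$. So $V_x$ is almost surely constant near $(B,t)$, and $V$ is continuous by dominated convergence.

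For the same reason, given $\varepsilon>0$, the supremum $V_x^+$ and the infimum $V_x^-$ of $V_x$ over a small neighbourhood of $(B,t)$ satisfy $\E(V^+_x-V_x^-)\le\varepsilon$. The backward exploration from $x$ is finite, and the boxes of distant roots meet a given finite set with small probability, uniformly over large tori. The second moment of $Y_x$ is also bounded uniformly in $m$. Hence $V^\pm_x$ can be approximated in $L^1$, on $\Z^2$ and on all large tori, by the same bounded functions of the marks of the roots within a fixed distance of $x$. By Chebyshev's inequality, the averages of $V_x^\pm$ over the torus converge in probability to their expectations on $\Z^2$. By compactness, finitely many such neighbourhoods cover all $(B,t)$ with $t\le t_1$.
\end{proof}

\subsection{Defectors and losses}

In this subsection we work on $\Z^2$, with any schedule and any $M$-admissible initial condition. Put
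\[
u_t(x)=e^{-B(t)}\E N_t(x),\qquad z_t(x)=e^{-B(t)}\E N^D_t(x).
\]
An individual \emph{suffers a loss} when it dies or when one of its birth attempts is refused. Let $\Lambda(dr,x)$ be the mean measure of the losses at $x$.

A ghost at time $t$ which descends from an individual alive at time $s$ is either alive, or descends from exactly one loss in $(s,t]$, namely the one at which its line ceased to be alive. Therefore
\begin{equation}\label{mean}
u_t=H_{t-s}u_s-\int_{(s,t]}e^{-B(r)}H_{t-r}\Lambda(dr,\cdot),
\qquad z_t\le H_{t-s}z_s .
\end{equation}
In particular $u_t\le\lambda$ and $z_t\le\rho_0$.

The first lemma says that defectors cause losses. It is the only place where (H) enters.

\begin{lemma}\label{lower}
Assume (H). For all $k\in\N$ and $x\in\Z^2$,
\[
\int_k^{k+1}\E N^D_s(x)\,dB(s)\le C\Lambda\big((k,k+2],x\big)+C_Me^{2B(k)/3}.
\]
\end{lemma}

\begin{proof}
Call \emph{event} an arrival, a departure, a birth attempt or a death at $x$. Let $Z$ be the number of events in $(k,k+2]$. The number of deaths is at most $N_k(x)$ plus the number of arrivals and attempts. So the bound $u\le\lambda$ gives $\E Z\le C_Me^{B(k)}$. Put
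\[
a=2\lceil e^{2B(k)/3}\rceil,\qquad J=\lceil\sqrt a\,\rceil,\qquad j=\lceil w_0/(2\bP)\rceil .
\]

Consider an attempt at $x$ at a time $s\in(k,k+1]$ with $D:=N^D_{s-}(x)\ge a$. Write $N=N_{s-}(x)$ and $q=D/N$. If the attempt is granted, observe the child until it has died or played $j$ games. The observation is \emph{interrupted} earlier if the child jumps, if time $s+1$ is reached, or if $a/2$ further events have occurred.

During the observation the child has between $N/2$ and $3N/2$ companions, of which at least $D/2$ are defectors. Given the past, each of its games is thus against a defector with probability at least $q/3$. By (H), a cooperator child dies if its first game is of this kind. A defector child dies if it loses its first $j$ games. Hence the attempt ends in a refusal, an observed death or an interruption with conditional probability at least $q/3$ for a cooperator, and at least $(q/6)^j$ for a defector.

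The two types make attempts at rates $(N-D)B'(s)$ and $DB'(s)$, and
\[
(N-D)\frac q3+D\Big(\frac q6\Big)^j=D\Big[\frac{1-q}3+\Big(\frac q6\Big)^j\Big]\ge cD .
\]
Distinct attempts give distinct losses, all at $x$ and in $(k,k+2]$. If $Z'$ is the number of interrupted observations, we obtain
\begin{equation}\label{interr}
c\int_k^{k+1}\E\big[N^D_s(x);\,N^D_s(x)\ge a\big]\,dB(s)\le\Lambda\big((k,k+2],x\big)+\E Z' .
\end{equation}

An observed child plays at rate at least $vN/2$, so its observation has conditional mean duration at most $C/N$. A jump or the time limit therefore interrupts it with probability at most $C/a$. Attempts at $x$ occur at rate at most $b(3N/2+1)$ during the observation. So it contains $J$ or more further attempts with probability at most $C/J$.

It remains to count the observations containing $a/2$ events but fewer than $J$ attempts. Mark every $(a/2)$-th event of $(k,k+2]$. Such an observation contains a marked event, and it began at one of the last $J$ attempts before that event. There are thus at most $2JZ/a$ of them. Altogether
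\[
\E Z'\le C\Big(\frac1a+\frac1J+\frac Ja\Big)\E Z\le C_Me^{2B(k)/3}.
\]
Removing the restriction $N^D_s(x)\ge a$ in \eqref{interr} adds at most $ba$ to the integral.
\end{proof}

The second lemma is a converse. Let $\Gamma_k(x)$ be the expected number of losses suffered during $(k,k+1]$, anywhere, by the cooperators which are at $x$ at time $k$ or are born at $x$ during $(k,k+1]$.

\begin{lemma}\label{upper}
For all $k\in\N$ and $x\in\Z^2$,
\[
\Gamma_k(x)\le C+C\sum_ye^{-|y-x|}\,\E N^D_k(y).
\]
\end{lemma}

\begin{proof}
Condition on the past at time $k$, and on the trajectories during $[k,k+1]$ of all ghosts descending from the defectors alive at time $k$. This does not affect the future game clocks or the future marks of the cooperators. Let $D^*(y)$ be the number of these ghosts which visit $y$, and put
\[
\Delta=1+\sum_ye^{-2|y-x|}D^*(y).
\]
A defector at $y'$ contributes at most $Ce^{-|y-y'|}$ to the mean of $D^*(y)$. Hence $\E\Delta$ is bounded by the right-hand side of the lemma. We prove the following under the conditional law.

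\medskip
\noindent\emph{Claim. Suppose that at a stopping time $s\in[k,k+1]$ there are $n$ cooperators at $x$, and let $i$ be one of them. Given the past, the expected number of losses suffered by $i$ in $(s,k+1]$ is at most $C\Delta/n$.}
\medskip

The claim implies the lemma. The cooperators present at time $k$ contribute at most $C\Delta$. Births which bring the number of cooperators at $x$ to $n$ occur at rate at most $b(n-1)$, so newborns contribute at most $Cb\Delta$.

The expected number of losses of $i$ is at most $1+b$, so we may assume $n\ge4$. Call the $n$ cooperators the \emph{group}. A member \emph{leaves} it at its first jump, birth attempt or death. Let $\sigma$ be the first time at which $i$ has left, or at least $n/4$ members have left, or time $k+1$ is reached.

Before $\sigma$, each remaining member plays with cooperators at rate at least $vn/2$, and with defectors at rate at most $v\Delta$. The indicators that its successive games are against a defector are therefore dominated by i.i.d.\ Bernoulli variables $\xi_1,\xi_2,\dots$ of mean at most $2\Delta/n$. Put $\theta=\bR/(2\bR+2\bS)$. Doob's maximal inequality for the backward martingale of averages gives
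\[
\PP\Big(\sup_{g\ge1}\frac{\xi_1+\dots+\xi_g}{g}\ge\theta\Big)\le\frac{2\Delta}{n\theta}.
\]
Call a member \emph{lucky} if, among the games that it plays in the group up to $\sigma$, the first $g$ always bring it at least $g\bR/2$. By the last inequality, each member is unlucky with probability at most $C\Delta/n$. A lucky member does not leave by dying up to $\sigma$.

Let $G$ be the number of games of $i$ in $(s,\sigma]$. For $g\in\N$, let $\sigma_g$ be the minimum of $\sigma$ and the time of its $(g+1)$-th game after $s$. Then $\E(\sigma_g-s)\le2(g+1)/(vn)$. Jumps and attempts of a member occur at total rate at most $d+b$. So each member has left by time $\sigma_g$ with probability at most $C(g+\Delta)/n$. On $\{\sigma<k+1,\,G\le g\}$, either $i$ or a quarter of the group has left by time $\sigma_g$. By Markov's inequality,
\begin{equation}\label{few}
\PP(\sigma<k+1,\ G\le g)\le C(g+\Delta)/n .
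\end{equation}

Let $U$ be one plus the number of rings of the birth clock of $i$ in $(\sigma,k+1]$. Let $W$ be its number of games against defectors in that interval. The individual $i$ suffers at most $U+1\le2U$ losses. It suffers none if it is lucky and either $\sigma=k+1$ or $G\bR/2>w_c+w_0U+\bS W$. Its number of losses is thus at most
\begin{equation}\label{count}
2U\big(\one_{i\text{ unlucky}}+\one_{\sigma<k+1,\ G\le C(U+W)}\big).
\end{equation}
Given the past at $\sigma$, the pair $(U,W)$ is stochastically dominated by a pair $(U',W')$ of independent variables whose law does not depend on that past. Namely, $U'-1$ is Poisson of mean $b$, and $W'$ is Poisson with random mean $v\sum_{|y-x|\le1+J'}D^*(y)$. Here $J'$ is Poisson of mean $d$ and bounds the number of jumps of $i$ after $\sigma$. We have $\E W'\le C\Delta$. By \eqref{few}, the expectation of \eqref{count} is at most
\[
\frac Cn\,\E\big[U'(U'+W'+\Delta)\big]\le\frac{C\Delta}n. \qedhere
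\]
\end{proof}

\subsection{Growth at the maximal rate}\label{zones}

In this subsection we assume (H), and $B(t)\ge\gamma t$ for all large $t$, where $0<\gamma\le b$.

\begin{lemma}\label{apriori}
Fix $s\ge0$. For all $t$ large enough, depending only on $s$ and $B$, every $M$-admissible initial condition satisfies
\[
z_t\le\frac Ct\,H_{t+2-s}\,u_s+C_Me^{-ct}.
\]
The constants do not depend on $s$.
\end{lemma}

\begin{proof}
Let $t'=\lfloor\gamma t/(2b)\rfloor$. For large $t$ we have $t'\ge s$ and $B(\lfloor t\rfloor)-B(t')\ge\gamma t/4$. Take an integer $k$ with $t'\le k<\lfloor t\rfloor$. By \eqref{mean} and \eqref{heat},
\[
z_t\le H_{t-r}z_r\le e^dH_{t-k}z_r\qquad\text{for } r\in[k,k+1].
\]
Integrate against $dB(r)$ and apply Lemma \ref{lower}. Since $h_{t-k}\le e^{2d}h_{t+2-r}$ for $r\in(k,k+2]$, we get
\[
\big(B(k+1)-B(k)\big)z_t\le C\int_{(k,k+2]}e^{-B(r)}H_{t+2-r}\Lambda(dr,\cdot)+C_Me^{-B(k)/3}.
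\]
Now sum over $k$. Each time $r$ is counted at most twice. By \eqref{mean} and $u_{t+2}\ge0$, the integrals add up to at most $2H_{t+2-s}u_s$. The last terms add up to at most $C_Me^{-ct}$.
\end{proof}

Put $f(t)=B(t)-\log n^B_t$. By \eqref{mean}, $f$ is nondecreasing. We must prove that $f(t)=o(t)$.

Let $\mathcal Z_L$ be the event that initially each site of $Q_L$ holds exactly $M$ cooperators and no defector, and that $Q_{5L}\setminus Q_L$ is empty. Then
\begin{equation}\label{cost}
\PP(\mathcal Z_L)\ge e^{-C_ML^2}.
\end{equation}
The Poisson population conditioned on $\mathcal Z_L$ is $M$-admissible. In the rest of this subsection, $u$, $z$ and $\Gamma$ refer to this conditioned population.

\begin{lemma}\label{zone}
Suppose that $f(t)\to\infty$, and fix $M$ and $\varepsilon>0$. For all small enough $\delta>0$, and then for all large enough $L$, the time $t_L=\lceil\delta L^2\rceil$ satisfies
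\[
z_t(x)\le\varepsilon L^{-2}\qquad\text{whenever }\ |x|\le3L\ \text{ or }\ t\ge t_L .
\]
\end{lemma}

\begin{proof}
Below, $o(1)$ refers to $L\to\infty$ and is uniform in $x$ and $t$.

\emph{1. The middle of the moat.} Let $|x|=3L$ and $t\le t_L$. The support of $u_0$ is at distance at least $2L$ from $x$. If $t\le L^{3/2}$, then $z_t(x)\le H_tu_0(x)\le C_Me^{-c\sqrt L}$ by \eqref{heat}. If $t>L^{3/2}$, then Lemma \ref{apriori} with $s=0$ gives
\[
L^2z_t(x)\le C_M\frac{L^2}t\,e^{-cL^2/t}+o(1).
\]
As $L^2/t\ge1/(2\delta)$, in both cases $z_t(x)\le\varepsilon L^{-2}$ for small $\delta$ and large $L$.

\emph{2. Inside.} Let $|x|<3L$ and $t\le t_L$. The function $z$ is bounded and continuous in time, and by \eqref{mean} the process $s\mapsto z_{t-s}(x+X_s)$ is a submartingale. Stop it when $|x+X_s|=3L$ or $s=t$. Since $z_0=0$ on $Q_{3L}$, step 1 gives $z_t(x)\le\varepsilon L^{-2}$.

\emph{3. Outside, at time $t_L$.} Let $\eta>0$, and choose $s$ with $e^{-f(s)}\le\eta$. Apply Lemma \ref{local} with horizon $s$, and choose $r$ such that $\E[Y_0;\,r_0\ge r]\le\eta$. Neither $s$ nor $r$ depends on $L$. Let
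\[
\Sigma=\{y:\ 5L-r\le|y|\le5L+r\}.
\]
Within distance $r$ of a site outside $Q_{L+r}\cup\Sigma$, the initial condition agrees with the Poisson population or with the empty one. Hence
\[
u_s\le2\eta+\lambda\one_{Q_{L+r}}+\lambda\one_\Sigma .
\]
The strip $\Sigma$ has at most $CrL$ sites. For $|x|>3L$, Lemma \ref{apriori} and \eqref{heat} therefore give
\[
L^2z_{t_L}(x)\le\frac C\delta\Big(\eta+\lambda e^{-c/\delta}+\frac{\lambda r}{\delta L}\Big)+o(1).
\]
This is at most $\varepsilon$ if we take $\delta$ small, then $\eta$ small, then $L$ large.

We now have $z_{t_L}\le\varepsilon L^{-2}$ everywhere. By \eqref{mean} the bound holds at all later times.
\end{proof}

\begin{proof}[Proof of Theorem \ref{growth}]
If $f$ is bounded there is nothing to prove, so suppose that $f(t)\to\infty$. Let $A\ge1$. By \eqref{heat} there is an integer $\Theta\ge2$, depending on $A$, such that a walk started in $Q_L$ stays in $Q_{\Theta L}$ until time $AL^2$ with probability at least $3/4$. Let $M$ and $\varepsilon$ be given; we choose them below. Take $\delta<1/2$ small enough for Lemma \ref{zone}, and such that for large $L$ the same walk stays in $Q_{2L}$ until time $t_L$ with probability at least $3/4$.

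Let $t_L\le t\le AL^2$. Consider the ghosts at time $t$ whose line starts in $Q_L$, stays in $Q_{2L}$ until $t_L$, and stays in $Q_{\Theta L}$ until $t$. Their expected number is at least $\frac12M|Q_L|e^{B(t)}$.

Each of them is a living cooperator or descends from a loss suffered by a cooperator on its line. If this loss occurs in $(k,k+1]$, it is counted in some $\Gamma_k(x)$, with $x\in Q_{2L}$ if $k<t_L$ and $x\in Q_{\Theta L}$ otherwise. It leaves on average at most $e^{B(t)-B(k)}$ ghosts at time $t$. For all these pairs $(k,x)$, Lemmas \ref{upper} and \ref{zone} and the bound $z\le\rho_0$ give
\[
e^{-B(k)}\Gamma_k(x)\le Ce^{-B(k)}+C\varepsilon L^{-2}+Ce^{-L/2}.
\]
Summing over $k<t$ and over $x$, we obtain, as $L\to\infty$,
\[
\sum_{x\in Q_{\Theta L}}u_t(x)\ \ge\ \frac M2|Q_L|-C|Q_{2L}|\sum_{k\ge0}e^{-B(k)}-C|Q_{\Theta L}|\big(\varepsilon A+o(1)\big).
\]
The series converges and $C$ does not depend on $M$. So we can fix $M$, \emph{independently of $A$}, such that the first two terms together are at least $2|Q_L|$. We then fix $\varepsilon$ so that the last term is at most $|Q_L|$ in absolute value for large $L$. The right-hand side is then at least $|Q_L|$.

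Return to the unconditioned population. By translation invariance,
\[
|Q_{\Theta L}|\,n^B_t\ \ge\ \PP(\mathcal Z_L)\,e^{B(t)}|Q_L| .
\]
With \eqref{cost} this gives $f(t)\le C_ML^2+2\log\Theta$. For large $t$ we may take $L=\lceil\sqrt{t/A}\,\rceil$. Hence $\limsup f(t)/t\le C_M/A$, and $A$ is arbitrary.
\end{proof}

\subsection{Proof of Theorem \ref{A}}

Take $B(t)=bt$ and the Poisson population. The first statement is Theorem \ref{growth}. By \eqref{mean} and translation invariance,
\[
\Lambda\big((k,k+2],0\big)\le e^{b(k+2)}\big(e^{-f(k)}-e^{-f(k+2)}\big).
\]
For $s\in[k,k+1]$ we have $n_s\ge e^{bk-f(k+2)}$. So Lemma \ref{lower} gives
\[
\int_k^{k+1}\frac{\rho_s}{n_s}\,ds\le C\big(e^{f(k+2)-f(k)}-1\big)+Ce^{f(k+2)-bk/3}.
\]
The left-hand side is at most one, so the first term on the right can be replaced by $C(f(k+2)-f(k))$. The second term is summable because $f(k)=o(k)$. Summing over $k\le t$,
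\[
\int_0^t\frac{\rho_s}{n_s}\,ds\le C\big(f(t+2)-f(0)\big)+C=o(t).
\]
This is the second statement. \qed

\subsection{Proof of Theorem \ref{B}}

Consider the model on $\Z^2$. If the cap counts living individuals, put $a_t=\max_{s\le t}n_s$. Otherwise let $a_t$ be $n_0$ plus the expected number of births per site up to time $t$. In both cases $n_t\le a_t$, the function $F=\log a$ is nondecreasing and $b$-Lipschitz, and $F'(t)\le b\,n_t/a_t$ almost everywhere.

By Theorem \ref{A}, $F(t)/t\to b$. Hence $n_t/a_t\to1$ in time average. Using Theorem \ref{A} again, $\beta_t/a_t\to1$ in time average. The set
\[
E=\{t:\ \beta_t\le(1-\varepsilon/2)a_t\}
\]
therefore has density zero. So does $F(E)$, because $F$ is nondecreasing and Lipschitz with $F(t)\sim bt$.

Let $\mathcal K$ be the set of $\kappa>n_0$ such that $\log\kappa\notin F(E)$ and the equation $a_t=\kappa$ has a unique solution $t_\kappa$. The second condition removes only countably many values, so $\mathcal K$ has logarithmic density one.

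Let $\kappa\in\mathcal K$. Until it is full, the torus evolves under the schedule $bt$. By Lemma \ref{LLN}, the time at which it becomes full tends to $t_\kappa$ in probability. The number of cooperators at that time, divided by $m^2$, tends to $\beta_{t_\kappa}>(1-\varepsilon/2)\kappa$. \qed

\subsection{Proof of Theorem \ref{C}}

We may assume that $\varepsilon<1/2$ and that $t_0$ is large. Let $0<\eta<b\varepsilon$ be small. All statements about the torus below hold with probability tending to one.

\emph{(i)} For every schedule $B$ there is an integer $t\ge t_0$ such that
\[
B(t)<\eta t\qquad\text{or}\qquad n^B_t>\kappa+1 .
\]
Indeed, if the first alternative never holds, then $n^B_t\to\infty$ by Theorem \ref{growth}. Both conditions are open in $B$. By compactness we can choose $t\le t_1$, with $t_1$ independent of $B$.

The population of the torus never exceeds $K$, so Lemma \ref{LLN} gives $n^{B_m}_s\le\kappa+1$ for all $s\le t_1$. Hence $B_m(t)<\eta t$ for some $t\in[t_0,t_1]$. By the definition of $B_m$, this is (i).

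On $\Z^2$ the expected number of births per site up to $t$ is at most $\int_0^tn^B_s\,dB(s)$. So Lemma \ref{LLN} also shows that the number of individuals which have existed on the torus by this time $t$ is at most
\begin{equation}\label{ever}
Cm^2(1+\eta t).
\end{equation}

\emph{(ii)} Let $s_1$ be the first time at which the torus is full, and $s_{i+1}$ the first such time in $[s_i+1,\infty)$. The disjoint intervals $[s_i,s_i+1)$ cover all the times at which it is full. By (i), at least $t/2-1$ of them lie in $[0,t]$.

Partition the torus into rectangles with sides between $\ell$ and $2\ell$, where $\ell=\lceil2/\sqrt\kappa\,\rceil$. There are at most $K/2$ rectangles. At time $s_i$ we can thus form at least $K/4$ disjoint pairs of individuals, each within one rectangle. Independently for each pair, with probability at least $c$, the game clock of the two ghosts rings before time $s_i+1$ while they are on the same site. In that case one of the two plays a game in this interval: they play each other, unless one has already died in a game.

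A game involves at most two pairs. By Chebyshev's inequality, at least $cK$ games are played in $[s_i,s_i+1)$. At most $t_1+1$ indices $i$ are concerned, so this holds for all of them together. This proves (ii).

\emph{(iii)} Let $G_{CC}$, $G_{CD}$ and $G_{DD}$ be the numbers of games of each kind in $[0,t]$. Births preserve the total wealth of each type. A cooperator dies with wealth above $-\bS$, and a defector with wealth above $-2\bP$. Summing the wealths of the living and the dead of each type, and using \eqref{ever}, we get
\[
2G_{CC}\ge\frac{\bS}{\bR}\,G_{CD}-\mathcal E,\qquad
2G_{DD}\le\frac{\bT}{\bP}\,G_{CD}+\mathcal E,
\]
where $\mathcal E=Cm^2(1+\eta t)$. Put $\alpha=(\bR+\bS)/\bR$ and $\alpha'=(\bT+\bP)/\bP$. The numbers of cooperative moves and of other moves are $G^+=2G_{CC}+G_{CD}$ and $G^-=2G_{DD}+G_{CD}$. They satisfy
\[
G^+\ge\alpha G_{CD}-\mathcal E,\qquad G^-\le\alpha'G_{CD}+\mathcal E .
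\]
Eliminating $G_{CD}$ and using (ii),
\[
\frac{G^+}{G^++G^-}\ \ge\ \frac\alpha{\alpha+\alpha'}-\frac{\mathcal E}{G^++G^-}\ \ge\ \frac\alpha{\alpha+\alpha'}-C\Big(\frac1{t_0}+\eta\Big).
\]
The constant $C$ depends on neither $t_0$ nor $\eta$. This is (iii) when $t_0$ is large and $\eta$ is small. \qed

\section{Proof on the Mean Field system}

\subsection{Proof of Proposition \ref{MF}}

The masses are at most $n_0e^{bt}$ and the jumps of wealth are bounded. So the equations extend to test functions of exponential growth. Choose $\theta>0$ with
\[
e^{-\theta w_0}+e^{-\theta(w_c-w_0)}\le1,\qquad e^{-\theta\bS}\le\tfrac18 .
\]
Let $\varphi(y)=e^{\theta y}\one_{y>0}$ and $\Phi_t=\langle\mu^C_t,\varphi\rangle\ge\bar\beta_t$. The first condition on $\theta$ gives $\mathcal G\varphi\le0$. Hence
\[
\Phi_t'\le v\Phi_t\big(e^{\theta\bR}\Phi_t-\tfrac78\bar\rho_t\big),
\qquad \bar\rho_t^{\,\prime}\ge-\tfrac v2\bar\rho_t^{\,2}.
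\]
As long as $\Phi_t/\bar\rho_t\le e^{-\theta\bR}/8$, it follows that
\begin{equation}\label{ode}
\Phi_t'\le-\tfrac34v\bar\rho_t\Phi_t,\qquad
(\Phi_t/\bar\rho_t)'\le-\tfrac14v\bar\rho_t\,(\Phi_t/\bar\rho_t).
\end{equation}
Take $p_*=e^{-\theta(\bR+q_0)}/8$. The condition then holds initially, and by \eqref{ode} it holds forever. Since $\bar\rho_t\ge(1/\rho_0+vt/2)^{-1}$, we have $\int_0^\infty\bar\rho_t\,dt=\infty$. So \eqref{ode} gives
\[
\bar\beta_t\to0,\qquad\bar\beta_t/\bar\rho_t\to0,\qquad\int_0^\infty\bar\beta_t\bar\rho_t\,dt<\infty .
\]
In particular the total income of the defectors is finite.

Let $\delta=\min(w_0,w_c-w_0)$. The quantity $\langle\mu^D_t,(y-\delta)_+\rangle$ decreases by $\delta$ per birth, and increases only through this income. So the total mass of defector births is finite, and $\bar\rho_t$ converges.

Finally, $\langle\mu^D_t,\lceil y/(2\bP)\rceil\rangle$ decreases by one per lost game. It increases by at most one per birth, and by at most $\lceil\bT/(2\bP)\rceil$ per game against a cooperator. Hence $\int_0^\infty\bar\rho_t^{\,2}\,dt<\infty$, and the limit of $\bar\rho_t$ is zero. As $\bar\beta_t\le\bar\rho_t$, the proposition follows. \qed

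\end{document}
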